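# Which Sets Link? Necessary and Sufficient Conditions for Palais-Smale and Cerami Sequences in Hilbert Space

Claude

*Autonomous unpublished manuscript*

A set $A$ links a set $B$ if every $C^1$ functional $G$ with $\sup_A G\le\inf_B G$ has a Palais-Smale sequence at a finite level not below $\inf_B G$. We determine all pairs of disjoint closed sets that link in a separable infinite-dimensional Hilbert space. The criterion involves only continuous deformations, and neither set need be compact or bounded. It follows that linking in this space is a topological invariant, and that every linking pair produces Cerami sequences. We also solve the corresponding problem, with strict separation, for functionals whose derivatives are uniformly continuous on bounded sets. Here $A$ is bounded and the Hilbert space is arbitrary. Among the consequences are linking sets each of which is contractible in the complement of the other, and the failure of the saddle point theorem, even for functionals with Lipschitz derivative, when both subspaces are infinite-dimensional.

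## 1. Introduction

Many existence proofs for variational problems start from two subsets $A,B$ of a Banach space $E$ and a functional $G\in C^1(E,\mathbb R)$ which separates them:

$$a_0:=\sup_A G\le b_0:=\inf_B G. \tag{1.1}$$

One hopes to obtain a Palais-Smale (PS) sequence

$$G(u_k)\to a,\qquad b_0\le a<\infty,\qquad G'(u_k)\to0, \tag{1.2}$$

or, better, a Cerami sequence [8]

$$G(u_k)\to a,\qquad b_0\le a<\infty,\qquad (1+\|u_k\|)G'(u_k)\to0. \tag{1.3}$$

Following the introduction of Schechter's paper [16], we say that $A$ links $B$ when (1.1) forces (1.2) for every $G$. One cannot ask for critical points at this stage: in $\ell^2$, any two disjoint closed sets are separated by a smooth functional that has none [3]. The basic question is therefore which pairs link.

Sufficient conditions go back to the mountain pass and saddle point theorems (cf. [1, 4, 6, 13, 15]). Schechter and Tintarev [17] gave a very general one, based on contractions of the space through homeomorphisms. Schechter [16] proved that it yields (1.3) whenever a certain minimax value is finite. Much less is known about necessity. The closest work is [18, 19], where Schechter and Tintarev found a necessary and sufficient geometric condition in Hilbert space when one of the sets is compact. To our knowledge, no characterization was available without compactness. A converse of a different kind, for a fixed Morse function on a compact manifold, is due to Usher [20].

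In the first part of the paper we answer the question for all disjoint closed subsets of a separable infinite-dimensional Hilbert space. The set $A$ fails to link $B$ exactly when the space can be deformed away from $B$ while a neighborhood of $A$ stays fixed and no other point enters it (Theorem 2.3). The main task is to turn such a deformation, which need not be injective or smooth, into a smooth functional with no sequence (1.2).

This functional may be unbounded on bounded sets. In the second part we therefore consider functionals whose derivatives are uniformly continuous on bounded sets. We characterize linking in this class for every bounded set $A$ in any Hilbert space (Theorem 3.2). Consequences and examples are given in Sections 4 and 5, and the two main theorems are proved in Sections 6–8. We do not obtain a characterization in general Banach spaces.

## 2. Linking

Throughout, $E$ is a real Hilbert space, identified with its dual, and $A,B$ are nonempty subsets of $E$. Unless we say otherwise, *$E$ is separable and infinite-dimensional, and $A,B$ are closed and disjoint.* Smooth means $C^\infty$. A *weight* is a positive, nonincreasing, continuous function $\psi$ on $[0,\infty)$ with

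$$\int_0^\infty\psi(r)\,dr=\infty. \tag{2.1}$$

**Definition 2.1.** $A$ *links* $B$ if every $G\in C^1(E,\mathbb R)$ satisfying (1.1) has a sequence satisfying (1.2).

**Definition 2.2.** $\mathcal H(A)$ is the set of continuous maps $(t,u)\mapsto h(t)u$ from $[0,1]\times E$ to $E$, with $h(0)=I$, for which there is an open set $U\supset A$ such that

$$h(t)u=u\quad(u\in U),\qquad h(t)(E\setminus U)\subset E\setminus U,\qquad 0\le t\le1. \tag{2.2}$$

Our main result is the following.

**Theorem 2.3.** *Let $A,B$ be nonempty disjoint closed subsets of a separable infinite-dimensional Hilbert space $E$. The following are equivalent.*

*(a) $A$ links $B$.*

*(b) For every $G\in C^1(E,\mathbb R)$ satisfying (1.1) and every weight $\psi$, there is a sequence such that*

$$G(u_k)\to a,\qquad b_0\le a<\infty,\qquad \frac{G'(u_k)}{\psi(\|u_k\|)}\to0. \tag{2.3}$$

*(c) $\overline{h(1)E}\cap B\ne\emptyset$ for every $h\in\mathcal H(A)$.*

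*If these fail, there is a smooth functional $G$ on $E$ such that*

$$G=-1\text{ on }A,\qquad G\ge1\text{ on }B,\qquad \|G'(u)\|\ge1\text{ whenever }G(u)>0. \tag{2.4}$$

**Corollary 2.4.** *If (1.1) produces a sequence (1.2) for every $C^1$ functional, then it produces a Cerami sequence (1.3) for every $C^1$ functional.*

*Proof.* Use (b) with $\psi(r)=1/(1+r)$. □

**Corollary 2.5.** *If $A$ links $B$ and $f$ is any homeomorphism of $E$ onto itself, then $f(A)$ links $f(B)$.*

*Proof.* Conjugation by $f$ carries $\mathcal H(A)$ onto $\mathcal H(f(A))$ and preserves (c). □

**Remark 2.6.** If $h\in\mathcal H(A)$, then $(t,u)\mapsto h(1)((1-t)u)$ contracts $A$ to a point inside $h(1)E$. Thus (c) holds whenever $A$ is not contractible in $E\setminus B$. Theorem 5.2 shows that the converse is false, so the second requirement in (2.2) cannot be omitted.

## 3. Uniform conditions

Let $C^1_U$ be the class of $G\in C^1(E,\mathbb R)$ such that $G'$ is uniformly continuous on bounded sets. For such functionals, $G'$ and $G$ are bounded on bounded sets. As in [19], we use strict separation with this class.

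**Definition 3.1.** $A$ *links $B$ in $C^1_U$* if every $G\in C^1_U$ with $a_0<b_0$ has a sequence satisfying (1.2).

Let $\Lambda$ be the set of finite compositions of maps $I+V$, where $V:E\to E$ has Lipschitz constant less than one. Its members are bi-Lipschitz homeomorphisms of $E$. If $\sigma(t)$ is the flow of a vector field with Lipschitz constant $L$, Gronwall's inequality shows that $\sigma(t)-I$ has Lipschitz constant at most $e^{L|t|}-1$. Taking $n$ large, we get

$$\sigma(t)=\sigma(t/n)^n\in\Lambda,\qquad t\in\mathbb R. \tag{3.1}$$

**Theorem 3.2.** *Let $E$ be any real Hilbert space, and let $A,B$ be nonempty subsets with $A$ bounded. The following are equivalent.*

*(a) $A$ links $B$ in $C^1_U$.*

*(b) For every $G\in C^1_U$ with $a_0<b_0$ and every weight $\psi$, there is a sequence satisfying (2.3).*

*(c) For every $\varphi\in\Lambda$,*

$$\inf_B\|\varphi\|\le\sup_A\|\varphi\|. \tag{3.2}$$

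*If these fail, there is a functional $G$, with $G$ and $G'$ Lipschitz continuous on all of $E$, which satisfies $a_0<b_0$ and has no sequence (1.2).*

Conditions of the type (3.2) come from the work of Schechter and Tintarev [18, 19]. The choice of the class $\Lambda$ is what allows us to dispense with compactness. It contains the Lipschitz flows that we can construct from a functional in $C^1_U$. In the other direction, $\|\varphi\|$ need not be differentiable, but we can regularize after each factor of $\varphi$ without creating almost critical points.

## 4. Some consequences

For sets $A$ that occupy little room, the criteria reduce to a question of contractibility. We first record an elementary fact.

**Lemma 4.1.** *Let $F_A,F_B$ be nonempty closed sets with $F_A\cap A=F_B\cap B=\emptyset$. There is a continuous function $\varepsilon>0$ on $E$ such that, if*

$$F^+:=\{y:\|y-x\|\le\varepsilon(x)\text{ for some }x\in F\},$$

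*then $\overline{F_A^+}\cap A=\overline{F_B^+}\cap B=\emptyset$.*

*Proof.* Take

$$\varepsilon(x)=\tfrac12\min\{d(x,A)+d(x,F_A),\ d(x,B)+d(x,F_B)\}.$$

Suppose that $x_n\in F_A$, $\|y_n-x_n\|\le\varepsilon(x_n)$ and $y_n\to y\in A$. Then $\|y_n-x_n\|\le\frac12\|x_n-y\|$, which gives $\|y_n-x_n\|\le\|y_n-y\|\to0$. Hence $y\in F_A$, a contradiction. The argument for $B$ is the same. □

Call $A$ *thin* if for each continuous $\varepsilon>0$ on $E$ there is a continuous $f:E\to E$ with $\|f(u)-u\|<\varepsilon(u)$ and $\overline{f(E)}\cap A=\emptyset$. These are the strong $Z$-sets of infinite-dimensional topology (cf. [9]). Standard examples are compact sets and closed subsets of a closed subspace of infinite codimension.

**Theorem 4.2.** *A thin set $A$ fails to link $B$ if and only if it can be contracted to a point in the complement of some neighborhood of $B$.*

*Proof.* If $A$ does not link $B$, the contraction is supplied by Theorem 2.3 and Remark 2.6.

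Conversely, let $A$ be contractible in an open set $\Omega$ with $\overline\Omega\cap B=\emptyset$. By Borsuk's homotopy extension theorem, the inclusion of $A$ extends to a continuous map $r_0:E\to\Omega$. For $u$ in a neighborhood of $A$, the segment $[u,r_0(u)]$ lies in $\Omega$. Interpolating there, we obtain $r:E\to\Omega$ which is the identity on an open set $O\supset A$.

Choose a continuous $\lambda:E\to[0,1]$ which vanishes on an open set $U_1\supset A$ and equals one outside $O$. Apply Lemma 4.1 with $F_A=E\setminus U_1$ and $F_B=\overline\Omega$. Let $f$ correspond to the resulting $\varepsilon$, and put

$$h(t)u=\begin{cases}u+2t\lambda(u)[f(u)-u],&t\le\frac12,\\ u+\lambda(u)\big[f\big((2-2t)u+(2t-1)r(u)\big)-u\big],&t\ge\frac12.\end{cases}$$

Points of $U_1$ are fixed. All other points remain in $C=\overline{F_A^+}\cup\overline{f(E)}$, which misses $A$. Thus (2.2) holds with $U=U_1\setminus C$. Moreover, $h(1)E\subset F_B^+$. By Theorem 2.3, $A$ does not link $B$. □

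The next lemma is a Lipschitz form of a device of Klee [10]: a homotopy becomes injective when the starting point is stored in unused coordinates.

**Lemma 4.3.** *Let $N$ be a closed subspace of infinite codimension, and let $A\subset N$ be bounded. Suppose that $c:[0,1]\times A\to N$ is Lipschitz continuous, $c(0,u)=u$, $c(1,u)=p$, and the image of $c$ has distance at least $4\delta>0$ from $B$. Then some $\varphi\in\Lambda$ fixes $B$ pointwise and satisfies $\|\varphi(u)-p\|\le\delta$ on $A$. In particular, $A$ does not link $B$ in $C^1_U$.*

*Proof.* Let $\chi(u)=\min\{1,d(u,B)/\delta\}$. If $W$ is a bounded Lipschitz vector field, the time-one map of $\chi W$ belongs to $\Lambda$ and fixes $B$.

Let $P$ be the orthogonal projection onto $N$, and let $J:N\to E$ be a linear isometry with range in $N^\perp$. Then $J^*J=I$, and $J^*=0$ on $N$. Choose $\eta>0$ with $\eta\|u\|\le\delta$ on $A$. Choose $0=t_0<\dots<t_n=1$ so that the maps $g_i=c(t_i,\cdot)-c(t_{i-1},\cdot)$ have norm at most $\delta$, and let $g_0$ be the inclusion of $A$. By Kirszbraun's theorem and a radial truncation, each $g_i$ extends to a bounded Lipschitz map of $N$ into itself. Set

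$$W_0(v)=\eta Jg_0(Pv),\qquad W_i(v)=g_i(J^*v/\eta),\quad1\le i\le n.$$

For $u\in A$, the field $W_0$ carries $u$ to $u+\eta Ju$ in unit time. The field $W_i$ carries $c(t_{i-1},u)+\eta Ju$ to $c(t_i,u)+\eta Ju$. These motions follow segments within $2\delta$ of the image of $c$, where $\chi=1$. Hence the composition $\varphi$ of the time-one maps of $\chi W_0,\dots,\chi W_n$ sends $u$ to $p+\eta Ju$. The map $\varphi-p\in\Lambda$ violates (3.2). □

We can now compare our definitions with that of [17]. There one uses a class $\Phi$ of contractions $\Gamma(t)$ of $E$ to a point, consisting of homeomorphisms for $t<1$ and containing $(1-t)I$ (see [16, Section 2]). One requires each $\Gamma\in\Phi$ to carry some point of $A$ into $B$ at some time. By [16, Theorem 2.2], this property and (1.1) give (2.3), provided that

$$\inf_{\Gamma\in\Phi}\ \sup_{0\le t\le1,\ u\in A}G(\Gamma(t)u)<\infty. \tag{4.1}$$

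**Theorem 4.4.** *If $A$ is compact, the following are equivalent: (i) $A$ links $B$; (ii) $A$ links $B$ in $C^1_U$; (iii) $A$ links $B$ in the sense of [17]; (iv) $A$ is not contractible in $E\setminus B$.*

*Proof.* Remark 2.6 gives (iv)⇒(i), while (i)⇒(ii) and (iv)⇒(iii) are immediate. Also (iii)⇒(ii), because (4.1) holds for $G\in C^1_U$. It remains to disprove (ii) when there is a contraction $c$ of $A$ in $E\setminus B$.

By Dugundji's theorem, extend $c$ continuously to $[0,1]\times E$, with $c(0,\cdot)=I$ and $c(1,\cdot)$ constant. Let $P_n$ be the projections onto the first $n$ vectors of an orthonormal basis. By compactness, $P_nc(t,P_nu)\to c(t,u)$ uniformly on $[0,1]\times A$. Thus, for large $n$, the map $P_nc$ contracts $P_nA$ in $P_nE$ at a positive distance from $B$. The segments $[u,P_nu]$, $u\in A$, also stay at a positive distance from $B$. Polynomial approximation, with a correction affine in $t$ to restore the end maps, makes the contraction Lipschitz continuous.

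Lemma 4.3 now gives $p$, $\delta$ and $\varphi\in\Lambda$ such that $\varphi$ fixes $B$, $d(p,B)\ge4\delta$, and $\|\varphi-p\|\le2\delta$ near $P_nA$. Multiply the field $u\mapsto P_nu-u$ by a Lipschitz function of bounded support which vanishes on $B$ and equals one on the above segments. Its flow $\sigma$ fixes $B$ and brings $A$ arbitrarily close to $P_nA$. For large $t$, the map $\varphi\circ\sigma(t)-p$ violates (3.2). □

## 5. Various geometries

We first decide exactly when the saddle point geometry links. The affirmative statements below are known (cf. [13, 15]). The point is that there are no other cases.

**Theorem 5.1.** *Let $E=N\oplus M$ be an orthogonal decomposition with $N\ne\{0\}$. Let $A=\{x\in N:\|x\|=R\}$, $R>0$, and $B=M$.*

*(a) $A$ links $B$ if and only if $\dim N<\infty$.*

*(b) $A$ links $B$ in $C^1_U$ if and only if $\dim N<\infty$ or $\dim M<\infty$.*

*Proof.* If $\dim N<\infty$, projection onto $N$ shows that $A$ is not contractible in $E\setminus M$, and Theorem 4.4 applies. Suppose that $\dim N=\infty$. By [5], spheres in $N$ are Lipschitz contractible in themselves and are retracts of the balls they bound.

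Let $\rho:N\to N$ be the identity for $\|x\|\ge R/2$, and a retraction onto the sphere of radius $R/2$ for $\|x\|\le R/2$. Put

$$h(t)(x+y)=(1-t)x+t\rho(x)+y,\qquad x\in N,\ y\in M.$$

Then (2.2) holds with $U=\{\|x\|>R/2\}$, and $h(1)E\subset\{\|x\|\ge R/2\}$. This proves (a). If also $\dim M=\infty$, Lemma 4.3 shows that $A$ does not link $B$ in $C^1_U$.

Finally, let $\dim M<\infty$, and suppose that $\sup_A\|\varphi\|<r<\inf_M\|\varphi\|$ for some $\varphi\in\Lambda$. Fix a unit vector $x_0\in N$, and let

$$D=\{sx_0+y:s\ge0,\ y\in M,\ \|sx_0+y\|\le R_1\}.$$

For large $R_1>R$, we have $\|\varphi\|>r$ on the boundary $\partial D$ of $D$ in $\mathbb Rx_0\oplus M$. The maps $\varphi^{-1}(t\varphi(\cdot))$, $t\ge1$, therefore move $\partial D$ within $E\setminus A$ into the contractible set $\{\|u\|>R\}$. Thus $\partial D$ is contractible in $E\setminus A$. But

$$x+y\longmapsto(\|x\|-R)x_0+y$$

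maps $E\setminus A$ into $(\mathbb Rx_0\oplus M)\setminus\{0\}$. On $\partial D$ it equals $u\mapsto u-Rx_0$, which has Brouwer degree one. This contradiction proves (3.2). □

Thus the saddle point theorem fails when both subspaces are infinite-dimensional, even for functionals with Lipschitz derivative. Some additional structure, such as that used in [4], is indispensable. When $\dim M<\infty$, the pair links in the sense of [17] (cf. [15, Section 2.6]). Part (a) then shows that (4.1) cannot be dropped from [16, Theorem 2.2].

Our next example consists of bounded linking sets that no contractibility test can detect. For the role of the Whitehead link for Morse functions on $S^3$, compare [20].

**Theorem 5.2.** *Write $E=\mathbb R^2\oplus H$ and $q(x,y)=(x,\|y\|)$. Let $L_1\cup L_2$ be a smooth nonsplit two-component link in $\Pi=\mathbb R^2\times(0,\infty)$, with $L_1$ unknotted. Then $A=q^{-1}(L_1)$ links $B=q^{-1}(L_2)$. For the Whitehead link, each of $A,B$ is nevertheless contractible in the complement of the other.*

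*Proof.* Identify $\Pi$ with a subset of $E$ by choosing a unit vector in $H$. Suppose that $h\in\mathcal H(A)$ and $h(1)E\cap B=\emptyset$. The knot $L_1$ bounds a smooth disk in $\Pi$. Removing a narrow collar leaves a disk $\Delta$, disjoint from $L_1$, whose boundary is a longitude of $L_1$ lying in $U$.

By (2.2), $h(1)$ fixes $\partial\Delta$ and maps $\Delta$ into $E\setminus(A\cup B)$. Composing with $q$, we see that the longitude is null-homotopic in $\mathbb R^3\setminus(L_1\cup L_2)$. By Dehn's lemma (cf. [14]), $L_1$ bounds an embedded disk missing $L_2$. The link is then split, a contradiction. Hence Theorem 2.3(c) holds.

The Whitehead link is nonsplit, has unknotted components, and has linking number zero [14]. So $L_1$ contracts to a point $(x_0,r_0)$ in $\Pi\setminus L_2$. Lifting this contraction with $y/\|y\|$ held fixed deforms $A$, within $E\setminus B$, into the sphere $\{x_0\}\times\{\|y\|=r_0\}$. This sphere is contractible. The same argument applies to $B$. □

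## 6. Diffeomorphisms and flows

Three lemmas are needed for Theorem 2.3. We use smooth partitions of unity freely. They allow us to approximate continuous maps by smooth ones within any positive continuous error, and to separate neighborhoods of disjoint closed sets by smooth functions.

The first lemma makes room for a second copy of $E$. It is a controlled smooth form of the stability theorems of Anderson and Schori [2] and Burghelea and Kuiper [7]. The idea of switching remote coordinates comes from that theory. We give a direct proof.

**Lemma 6.1.** *For every continuous $\varepsilon>0$ on $E$, there is a smooth diffeomorphism $\Theta=(\Theta_1,\Theta_2)$ of $E$ onto $E\times E$ such that $\|\Theta_1(u)-u\|<\varepsilon(u)$ for all $u$.*

*Proof.* Replacing $\varepsilon(u)$ by the positive function $\inf_v[\varepsilon(v)+\|u-v\|]$, we may assume that $\varepsilon$ has Lipschitz constant at most one. Choose a smooth $\eta$ with $0<\eta\le\varepsilon/3$. Let $\{e_j\}$ be an orthonormal basis, let $P_j$ be the projection onto the span of $e_1,\dots,e_j$, and put $Q_j=I-P_j$.

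There is a norm-smooth family of orthogonal isomorphisms $T_t:E\to E\times E$, $t\in\mathbb R$, with

$$T_te_j=(e_j,0),\qquad1\le j\le t. \tag{6.1}$$

Indeed, choose such a $T_n$ for each integer $n\ge0$. Then $T_n^{-1}T_{n+1}$ fixes $e_1,\dots,e_n$. The orthogonal group of $Q_nE$ is path connected in the norm topology [11]. We can therefore join $T_n$ to $T_{n+1}$ by a smooth path which satisfies (6.1) and is constant near its ends. Put $T_t=T_0$ for $t\le0$.

Let $\beta$ be a smooth nondecreasing function which vanishes exactly on $(-\infty,0]$, and define

$$S(t,v,r)=\sum_{j\ge1}\beta(t-j)\,\beta\big(\eta(P_jv)^2-\|Q_jv\|^2-r\big). \tag{6.2}$$

The sum is locally finite. Thus $S$ is smooth, nondecreasing in $t$, and nonincreasing in $r$. For $(v,y)\in E\times E$, consider

$$S(t,v,e^{-2t}\|y\|^2)-e^{-t}. \tag{6.3}$$

This has a positive $t$-derivative and is negative for $t\le1$. It is positive for large $t$, because $\eta(P_jv)>\|Q_jv\|$ for some $j$. Hence it has a unique zero $\tau(v,y)$, which depends smoothly on $(v,y)$.

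If $T_tu=(v,z)$ and $j\le t$, then (6.1) gives

$$P_ju=P_jv,\qquad\|Q_ju\|^2=\|Q_jv\|^2+\|z\|^2. \tag{6.4}$$

Consequently,

$$S(t,u,0)=S(t,v,\|z\|^2). \tag{6.5}$$

Define

$$\Theta(u)=(v,e^tz),\qquad\text{where }t=\tau(u,0),\quad(v,z)=T_tu.$$

By (6.5) and the uniqueness of the zero of (6.3), the smooth map

$$(v,y)\longmapsto T_t^{-1}(v,e^{-t}y),\qquad t=\tau(v,y),$$

is a two-sided inverse of $\Theta$.

Finally, at $t=\tau(u,0)$ we have $S(t,u,0)>0$. Hence, for some $j<t$,

$$\|Q_ju\|<\eta(P_ju)\le\tfrac13\big(\varepsilon(u)+\|Q_ju\|\big).$$

In view of (6.4), $\|v-u\|\le2\|Q_ju\|<\varepsilon(u)$. □

**Lemma 6.2.** *Suppose that Theorem 2.3(c) fails. Then there is a smooth map $k:\mathbb R\times E\to E$ such that $k(0,w)=w$, the closure of $k(1,E)$ misses $B$, and the closure of*

$$K=\{k(t,w):0\le t\le1,\ w\in E,\ \partial_tk(t,w)\ne0\}$$

*misses $A$.*

*Proof.* Let $h$ violate (c), and let $U$ be as in (2.2). After reparametrizing and extending, we may assume that $h(t)=I$ for $t\le1/2$ and $h(t)=h(1)$ for $t\ge1$. Choose a smooth $\lambda:E\to[0,1]$ which vanishes on an open set $U_1\supset A$ and equals one outside $U$. Choose a smooth $\kappa:\mathbb R\to[0,1]$ with $\kappa(0)=0$ and $\kappa=1$ on $[1/2,\infty)$.

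Apply Lemma 4.1 with $F_A=E\setminus U_1$ and $F_B=\overline{h(1)E}$. Take a smooth $f$ with $\|f(t,w)-h(t)w\|<\varepsilon(h(t)w)$, and set

$$k(t,w)=w+\kappa(t)\lambda(w)[f(t,w)-w].$$

Since $h(t)w=w$ whenever $\kappa(t)\lambda(w)\ne1$, we have $k-h=\kappa\lambda(f-h)$. Thus $k(1,E)\subset F_B^+$. If $\partial_tk(t,w)\ne0$, then $w\in F_A$, and so $h(t)w\in F_A$ by (2.2). Thus $K\subset F_A^+$. □

We now use the second copy of $E$ to store the starting point of each path of $k$.

**Lemma 6.3.** *Suppose that Theorem 2.3(c) fails. Then there are open sets $U'\supset A$, $V'\supset B$, a smooth function $g\ge0$ on $E\times E$, and a smooth flow $\mathcal R(t)$ on $E\times E$, defined for all $t\in\mathbb R$, such that*

$$g=0\text{ on }U'\times E,\qquad g\ge3\text{ on }V'\times E,\qquad g\circ\mathcal R(t)=e^tg. \tag{6.6}$$

*Proof.* Take $k,K$ from Lemma 6.2. Choose an open set $V'\supset B$ whose closure misses $A\cup\overline{k(1,E)}$. Let $\mu:E\to[0,1]$ be smooth, equal to one on $\overline K\cup\overline{V'}$, and equal to zero on an open set $U_2\supset A$. For each $w\in E$, consider

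$$x'(t)=\mu(x(t))\,\partial_tk(t,w),\qquad0\le t\le1. \tag{6.7}$$

The right-hand side is smooth, and it is bounded for fixed $w$. Solutions therefore exist throughout $[0,1]$, forward and backward, and depend smoothly on the data. If $\varphi_w$ is the map $x(0)\mapsto x(1)$, then

$$D(v,w)=(\varphi_w(v),w)$$

is a smooth diffeomorphism of $E\times E$. It is the identity on $U_2\times E$. Since $\mu=1$ on $K$, the path $k(\cdot,w)$ solves (6.7). Hence

$$\varphi_w(w)=k(1,w)\notin\overline{V'}.$$

It follows that the closed set $Z=D^{-1}(\overline{V'}\times E)$ misses both the diagonal and $U_2\times E$. The function $\delta(v)=d((v,v),Z)$ is therefore positive and continuous, and $\|w-v\|\ge\delta(v)$ for $(v,w)\in Z$.

Choose a smooth $\nu\ge0$ which vanishes on an open set $U'$ with $A\subset U'\subset U_2$, and which satisfies $\nu\ge3/\delta^2$ outside $U_2$. Then (6.6) holds for

$$g(D(v,w))=\nu(v)\|w-v\|^2,\qquad\mathcal R(t)D(v,w)=D\big(v,\,v+e^{t/2}(w-v)\big).\qquad\square$$

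## 7. Cerami sequences

*Proof of Theorem 2.3.* Taking $\psi=1$ shows that (b) implies (a).

*(a) implies (c).* Suppose that (c) fails, and apply Lemma 6.3. Take $\Theta$ from Lemma 6.1 with

$$\varepsilon(u)=\min\{d(u,A)+d(u,E\setminus U'),\ d(u,B)+d(u,E\setminus V')\}.$$

Then $\Theta(A)\subset U'\times E$ and $\Theta(B)\subset V'\times E$. Put $g_0=g\circ\Theta$ and $\sigma(t)=\Theta^{-1}\mathcal R(t)\Theta$. We have

$$g_0=0\text{ on }A,\qquad g_0\ge3\text{ on }B,\qquad g_0(\sigma(t)u)=e^tg_0(u). \tag{7.1}$$

Let $Y$ be the smooth vector field generating $\sigma$, and put $\omega=(1+\|Y\|^2)^{1/2}$. On the open set $\{g_0>0\}$, define the smooth function

$$G_0(u)=\int_{-\log g_0(u)}^0\omega(\sigma(s)u)\,ds. \tag{7.2}$$

By (7.1),

$$G_0(\sigma(t)u)=\int_{-\log g_0(u)}^t\omega(\sigma(s)u)\,ds.$$

Thus $(G_0',Y)=\omega>\|Y\|$, and so $\|G_0'\|\ge1$. Since $\omega\ge1$, we also have $G_0\ge\log g_0$ where $g_0\ge1$, and $G_0\le\log g_0$ where $0<g_0\le1$.

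Let $\xi$ be smooth and nondecreasing, with $\xi(r)=-1$ for $r\le-1$ and $\xi(r)=r$ for $r\ge0$. Put $G=\xi\circ G_0$ where $g_0>0$, and $G=-1$ elsewhere. Then $G=-1$ on the open set $\{g_0<1/e\}$, so $G$ is smooth on $E$. It satisfies (2.4). Hence it satisfies (1.1) and has no sequence (1.2).

*(c) implies (b).* Suppose that $G$ satisfies (1.1) but has no sequence (2.3) for some weight $\psi$. Then $\|G'(u)\|/\psi(\|u\|)$ is bounded away from zero when $G(u)$ is near any given level $a\ge b_0$. Hence there is a $b<b_0$ such that, for each compact interval $J\subset(b,\infty)$, some $\delta_J>0$ satisfies

$$\|G'(u)\|\ge\delta_J\psi(\|u\|)\quad\text{when }G(u)\in J. \tag{7.3}$$

On $\Omega=\{G>b\}$, a partition of unity gives a locally Lipschitz field $Y$ with

$$(G',Y)\ge1,\qquad\|Y\|\le2/\|G'\|.$$

Let $x(t)$ be a maximal orbit of $Y$ in $\Omega$. The function $G(x(t))$ increases at a rate at least one, so it stays in $J$ for only a finite time. During that time,

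$$\psi(\|x\|)\,\|x'\|\le2/\delta_J.$$

By (2.1), $x$ is bounded there, and therefore so is $x'$. Thus the orbit cannot end, in either direction, while $G(x)\in J$. Consequently $G$ takes every value in $(b,\infty)$ exactly once on each orbit. By strict monotonicity, the time needed to reach a level depends continuously on the level and on the initial point.

Let $\Sigma=G^{-1}(b_0)$. Assign to $u\in\Omega$ the point $s$ where its orbit meets $\Sigma$, and the number $\tau=G(u)$. This identifies $\Omega$ homeomorphically with $\Sigma\times(b,\infty)$. In these coordinates, $\tau\le b_0$ on $A\cap\Omega$ and $\tau\ge b_0$ on $B$.

Fix $b'\in(b,b_0)$. We claim that there is a continuous $\theta:\Sigma\to(b',\infty)$ such that

$$\tau<\theta(s)\text{ on }A\cap\Omega,\qquad\tau>\theta(s)\text{ on }B. \tag{7.4}$$

If $s_0\in\Sigma\setminus A$, a constant slightly smaller than $b_0$ has these properties for $s$ near $s_0$, because $A$ is closed. If $s_0\in\Sigma\cap A$, then $s_0\notin B$, and a constant slightly larger than $b_0$ will do. The conditions are convex in $\theta(s)$, so a partition of unity proves the claim.

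Define

$$h(t)(s,\tau)=\big(s,\ \tau-t\max\{\tau-\theta(s),0\}\big)$$

on $\Omega$, and let $h(t)$ be the identity elsewhere. This is continuous, since it is the identity on $\{G<b'\}$. It satisfies (2.2) with $U=\{G<b'\}\cup\{\tau<\theta(s)\}$. But $h(1)E$ misses the open set $\{\tau>\theta(s)\}$, which contains $B$. Hence (c) fails. □

## 8. The remaining proofs

In this section $E$ is an arbitrary real Hilbert space. We use the regularization of Lasry and Lions [12]. They proved that if $F$ is bounded and uniformly continuous, then

$$\tilde F(u)=\sup_z\inf_y\Big\{F(u+z+y)+\frac{\|y\|^2}{2\epsilon}-\frac{\|z\|^2}{\epsilon}\Big\} \tag{8.1}$$

has a Lipschitz derivative, with a constant depending only on $\epsilon>0$.

**Lemma 8.1.** *Let $F:E\to\mathbb R$ be Lipschitz continuous, and let $r,\eta>0$. There is a Lipschitz function $\tilde F$, with Lipschitz derivative and $|\tilde F-F|\le\eta$, which has the following property. Whenever $u\in E$, a unit vector $v$, and $c\in\mathbb R$ satisfy*

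$$F(x+sv)-F(x)\ge cs,\qquad\|x-u\|\le r,\quad0\le s\le r, \tag{8.2}$$

*we have $(\tilde F'(u),v)\ge c$.*

*Proof.* Let $L$ be the Lipschitz constant of $F$, and use (8.1). Both extremal operations preserve this constant. Comparison with $y=0$ and $z=0$ shows that, for every $u$, they may be restricted to $\|y\|\le2\epsilon L$ and $\|z\|\le\epsilon L$. Also $|\tilde F-F|\le\epsilon L^2$. Since the formula is local, the result of [12] applies after truncating $F$.

Choose $\epsilon$ with $\epsilon L^2\le\eta$ and $3\epsilon L\le r$. Applying (8.2) at $x=u+z+y$ gives $\tilde F(u+sv)\ge\tilde F(u)+cs$ for $0\le s\le r$. □

Let $\mathcal F(\alpha)$ be the set of Lipschitz functions $f$ on $E$, with Lipschitz derivative, such that $\|f'\|$ is bounded away from zero on $\{f\ge\alpha\}$.

**Lemma 8.2.** *Let $f\in\mathcal F(\alpha)$, and let $\varphi=I+V$, where $V$ has Lipschitz constant $\kappa<1$. For each $\eta>0$, there is an $\tilde f\in\mathcal F(\alpha+\eta)$ with $|\tilde f-f\circ\varphi|\le\eta$.*

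*Proof.* Let $\|f'\|\ge c>0$ on $\{f\ge\alpha\}$, and let $\ell$ be the Lipschitz constant of $f'$. Put $F=f\circ\varphi$, and choose $r>0$ with $8\ell r\le(1-\kappa)c/2$.

Suppose that $F(u)\ge\alpha$. Set $p=f'(\varphi(u))$ and $v=p/\|p\|$. For $x,s$ as in (8.2), the points $\varphi(x)$ and $\varphi(x+sv)$ lie within $4r$ of $\varphi(u)$. The increment $w=\varphi(x+sv)-\varphi(x)$ satisfies $\|w-sv\|\le\kappa s$. Therefore

$$F(x+sv)-F(x)\ge(p,w)-4\ell r\|w\|\ge\big[(1-\kappa)c-8\ell r\big]s\ge\tfrac12(1-\kappa)cs.$$

Let $\tilde f=\tilde F$ be given by Lemma 8.1. If $\tilde f(u)\ge\alpha+\eta$, then $F(u)\ge\alpha$, and hence $\|\tilde f'(u)\|\ge(1-\kappa)c/2$. □

*Proof of Theorem 3.2.* Again, (b) implies (a).

*(a) implies (c).* Suppose that (3.2) fails for $\varphi=\varphi_1\circ\dots\circ\varphi_n$, where each $\varphi_i-I$ has Lipschitz constant less than one. Let $f_0(u)=(1+\|u\|^2)^{1/2}$. Choose $\alpha>1$ and $\eta>0$ such that

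$$\sup_Af_0\circ\varphi\le\alpha,\qquad\alpha+2n\eta<\inf_Bf_0\circ\varphi.$$

Then $f_0\in\mathcal F(\alpha)$. Lemma 8.2 gives, in succession, functions $f_i\in\mathcal F(\alpha+i\eta)$ with $|f_i-f_{i-1}\circ\varphi_i|\le\eta$. The functional $G=f_n$ satisfies $|G-f_0\circ\varphi|\le n\eta$. Hence

$$a_0\le\alpha+n\eta<b_0.$$

Since $G\in\mathcal F(\alpha+n\eta)$, it has no sequence (1.2). This also proves the last assertion of the theorem.

*(c) implies (b).* Suppose that $G\in C^1_U$ satisfies $a_0<b_0$ but has no sequence (2.3) for some weight $\psi$. Choose $R>\sup_A\|u\|$, and $\gamma\ge b_0$ such that $G(u)\le\gamma$ for $\|u\|\le R$. As in (7.3), there are $b\in(a_0,b_0)$ and $\delta>0$ with

$$\|G'(u)\|\ge\delta\psi(\|u\|)\quad\text{when }b\le G(u)\le\gamma+1. \tag{8.3}$$

Fix $b'\in(b,b_0)$. Choose $R'>R$ so that

$$\int_R^{R'}\psi(s)\,ds>3(\gamma-b)/\delta, \tag{8.4}$$

and put $m=\delta\psi(R'+1)$.

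Let $F$ be the composition of $G$ with the radial retraction onto the ball of radius $R'+3$. It is Lipschitz continuous. Choose $r\in(0,1]$ such that $\|G'(x)-G'(u)\|\le m/2$ when $\|u\|\le R'+1$ and $\|x-u\|\le2r$. For such $u$ and every unit vector $v$, (8.2) holds with $c=(G'(u),v)-m/2$. Lemma 8.1 therefore gives a Lipschitz field $Y=\tilde F'$ with

$$\|Y(u)-G'(u)\|\le m/2,\qquad\|u\|\le R'+1. \tag{8.5}$$

Take a Lipschitz function $\chi:E\to[0,1]$ which equals one on $\{\|u\|\le R',\ b'\le G\le\gamma\}$ and vanishes outside $\{\|u\|<R'+1,\ b<G<\gamma+1\}$. The field $-\chi Y$ is Lipschitz continuous on $E$, and its flow $\sigma$ fixes $A$. Where $\chi\ne0$, we have $\|G'\|\ge m$. There, by (8.5),

$$(G',Y)\ge\tfrac12\|G'\|^2,\qquad\|Y\|\le\tfrac32\|G'\|.$$

Together with (8.3), this shows that along every orbit

$$-\frac{d}{dt}G(\sigma)\ge\tfrac12\chi(\sigma)\|G'(\sigma)\|^2,\qquad\psi(\|\sigma\|)\,\|\sigma'\|\le-\frac3\delta\,\frac{d}{dt}G(\sigma). \tag{8.6}$$

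Consider an orbit starting in $\{\|u\|\le R\}$. Since $\chi=0$ on $\{G\le b\}$, the total decrease of $G$ along it is at most $\gamma-b$. By (8.4) and (8.6), it stays in the ball of radius $R'$. Hence $G$ decreases at a rate at least $m^2/2$ as long as $G\ge b'$. With $T=2(\gamma-b')/m^2$, we obtain

$$G(\sigma(T)u)\le b'<b_0,\qquad\|u\|\le R. \tag{8.7}$$

By (3.1), $\varphi=\sigma(-T)$ belongs to $\Lambda$. It fixes $A$, so $\sup_A\|\varphi\|<R$. On the other hand, (8.7) shows that $\|\varphi(v)\|>R$ for every $v\in B$. This contradicts (3.2) and completes the proof. □

## References

[1] A. Ambrosetti and P. H. Rabinowitz, "Dual variational methods in critical point theory and applications," *Journal of Functional Analysis*, vol. 14, pp. 349–381, 1973.

[2] R. D. Anderson and R. Schori, "Factors of infinite-dimensional manifolds," *Transactions of the American Mathematical Society*, vol. 142, pp. 315–330, 1969.

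[3] D. Azagra and M. Cepedello Boiso, "Uniform approximation of continuous mappings by smooth mappings with no critical points on Hilbert manifolds," *Duke Mathematical Journal*, vol. 124, pp. 47–66, 2004.

[4] V. Benci and P. H. Rabinowitz, "Critical point theorems for indefinite functionals," *Inventiones Mathematicae*, vol. 52, pp. 241–273, 1979.

[5] Y. Benyamini and Y. Sternfeld, "Spheres in infinite-dimensional normed spaces are Lipschitz contractible," *Proceedings of the American Mathematical Society*, vol. 88, pp. 439–445, 1983.

[6] H. Brezis and L. Nirenberg, "Remarks on finding critical points," *Communications on Pure and Applied Mathematics*, vol. 44, pp. 939–963, 1991.

[7] D. Burghelea and N. H. Kuiper, "Hilbert manifolds," *Annals of Mathematics*, vol. 90, pp. 379–417, 1969.

[8] G. Cerami, "An existence criterion for the critical points on unbounded manifolds," *Istituto Lombardo. Accademia di Scienze e Lettere. Rendiconti. A*, vol. 112, pp. 332–336, 1978 (Italian).

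[9] D. W. Henderson, "Z-sets in ANR's," *Transactions of the American Mathematical Society*, vol. 213, pp. 205–216, 1975.

[10] V. L. Klee, "Some topological properties of convex sets," *Transactions of the American Mathematical Society*, vol. 78, pp. 30–45, 1955.

[11] N. H. Kuiper, "The homotopy type of the unitary group of Hilbert space," *Topology*, vol. 3, pp. 19–30, 1965.

[12] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel Journal of Mathematics*, vol. 55, pp. 257–266, 1986.

[13] P. H. Rabinowitz, *Minimax Methods in Critical Point Theory with Applications to Differential Equations*, vol. 65 of *CBMS Regional Conference Series in Mathematics*, American Mathematical Society, 1986.

[14] D. Rolfsen, *Knots and Links*, Publish or Perish, Berkeley, Calif, USA, 1976.

[15] M. Schechter, *Linking Methods in Critical Point Theory*, Birkhäuser, Boston, Mass, USA, 1999.

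[16] M. Schechter, "The use of Cerami sequences in critical point theory," *Abstract and Applied Analysis*, vol. 2007, Article ID 58948, 28 pages, 2007.

[17] M. Schechter and K. Tintarev, "Pairs of critical points produced by linking subsets with applications to semilinear elliptic problems," *Bulletin de la Société Mathématique de Belgique. Série B*, vol. 44, pp. 249–261, 1992.

[18] M. Schechter and K. Tintarev, "Linking in Hilbert space," *Proceedings of the American Mathematical Society*, vol. 134, pp. 403–410, 2006.

[19] M. Schechter and K. Tintarev, "Finding linking sets," *International Journal of Mathematics and Mathematical Sciences*, vol. 2006, Article ID 24623, 13 pages, 2006.

[20] M. Usher, "Linking and the Morse complex," arXiv:1207.0889, 2012.
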